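# A Self-Calibrating Balancing Principle for Kernel Methods with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vito, Pereverzyev and Rosasco showed that the balancing principle tunes kernel methods adaptively for the expected risk, provided the loss is the square loss and a bound on the sample error is known. We extend their theorem to every convex Lipschitz loss, and for Tikhonov regularization we also remove the need for a known bound. Estimators are compared through the regularized empirical risk, and the thresholds are obtained by solving randomly perturbed copies of the training problem. The resulting rule satisfies an oracle inequality for the excess risk with no smoothness, capacity or margin condition. When a best in the model exists, the same parameter satisfies an oracle inequality in the kernel norm. As a consequence, a single estimator adapts to unknown smoothness, capacity and margin exponents, in risk and in norm, with no saturation and no logarithmic factor. We prove matching lower bounds for the absolute loss.

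## 1. Introduction

The accuracy of a kernel method is governed by its regularization parameter, and the right value depends on properties of the data distribution that the user does not know. The balancing principle, which goes back to Lepskii [14], selects the strongest regularization whose solution agrees with all less regularized solutions up to their sample errors. De Vito, Pereverzyev and Rosasco [9] applied it to kernel methods, where the error is measured by the expected risk and cannot be evaluated. Their main result [9, Theorem 3] shows that balancing in the empirical norm and in the kernel norm attains the best a priori bound on the risk. It requires the square loss and an explicit bound on the sample error.

For the square loss this result has been refined several times. Lu, Mathé and Pereverzev [17] estimated the sample error through the empirical effective dimension. Blanchard, Mathé and Mücke [6] obtained one parameter that is optimal in both norms, up to a factor $\log\log n$. Later rules for ridge regression and random features are proposed in [16, 22]. Beyond the square loss, the closest work is that of Zellinger, Kindermann and Pereverzyev [24], which builds on [18]. It treats three times differentiable, generalized self-concordant losses by a local quadratic approximation.

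All these rules rely on a risk that is quadratic, or nearly so, around its minimizer. For the hinge or the pinball loss the growth of the risk depends on the unknown distribution. So does the order of the sample error, and the empirical risk has no Hessian from which to read it. Adaptation to this growth, called margin adaptation, is known for the excess risk alone. It is achieved by hold-out [19], and for nested bounded classes by the local Rademacher methods of Koltchinskii [13] and of Arlot and Bartlett [2]. Rates for Lipschitz losses with a parameter chosen a priori are given in [1, 20, 23]. We know of no earlier rule, with or without data splitting, that is shown to adapt to smoothness, capacity and margin both in risk and in the kernel norm.

This paper gives such a rule, and it borrows several ingredients. Localization on sets of near minimizers, and its estimation from data, are due to [13]. Our threshold is an offset complexity in the sense of [15], and computing a local complexity by refitting is the idea of [21, 12]. The measure of smoothness $\mathcal B$ below is used in [10], and our penalty for very smooth targets is modelled on the Besov penalties of [11]. What is new is the rule and its analysis. The central step is a comparison of sample errors at different parameters, which replaces the triangle inequality and the monotonicity assumptions of the usual argument.

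Section 2 fixes the setting. Section 3 describes the rule and the results, with examples. Section 4 contains the precise statements and the proofs. Section 5 proves the lower bounds.

## 2. Regularized Learning with a Convex Loss

### 2.1. Background

The training set $\mathbf z=(x_i,y_i)_{i=1}^n$ is an i.i.d. sample from a distribution $\rho$ on $X\times Y$ with marginal $\rho_X$. The following assumption is in force throughout.

**Assumption 1.** *The space $\mathcal H$ is a separable reproducing kernel Hilbert space with norm $\|\cdot\|$ and measurable kernel $K$, with $K(x,x)\le1$. The loss $\ell\ge0$ is measurable, each $\ell(y,\cdot)$ is convex and $1$-Lipschitz, and $\mathbb E\,\ell(y,0)<\infty$.*

The two constants equal to one are normalizations. We write
$$\mathcal E(f)=\mathbb E\,\ell(y,f(x)),\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_i\ell(y_i,f(x_i)),\qquad \mathcal R(f)=\mathcal E(f)-\inf_{\mathcal H}\mathcal E .$$
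A minimizer of $\mathcal E$ in $\mathcal H$, when there is one, is denoted by $f_{\mathcal H}$. The norm of $L^2(\rho_X)$ is $\|\cdot\|_\rho$ and the empirical norm is $\|\cdot\|_{\mathbf z}$. For $\xi\in\mathbb R^n$ we put $\langle\xi,f\rangle_{\mathbf z}=n^{-1}\sum_i\xi_if(x_i)$. The covariance operator is $T=\mathbb E\,K_x\otimes K_x$, and $\mathcal N(\nu)=\operatorname{tr}\,T(T+\nu)^{-1}$ is the effective dimension.

### 2.2. The algorithm and its error terms

A *penalty* is a continuous function $\Omega:\mathcal H\to[0,\infty)$ such that $\Omega-\|\cdot\|^2$ is convex. The basic example is $\Omega=\|\cdot\|^2$. Let $f^\lambda$ minimize $\mathcal E+\lambda\Omega$, and let the Tikhonov estimator $f_{\mathbf z}^\lambda$ minimize $\mathcal E_{\mathbf z}+\lambda\Omega$. The *gaps*
$$G_\lambda=\mathcal E+\lambda\Omega-\min(\mathcal E+\lambda\Omega),\qquad \hat G_\lambda=\mathcal E_{\mathbf z}+\lambda\Omega-\min(\mathcal E_{\mathbf z}+\lambda\Omega)$$
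satisfy, by strong convexity,
$$G_\lambda(f)\ge\lambda\|f-f^\lambda\|^2,\qquad \hat G_\lambda(f)\ge\lambda\|f-f^\lambda_{\mathbf z}\|^2. \tag{1}$$

Fix $\eta\in(0,1)$ and a grid $\Lambda=\{2^{-j}:0\le j\le N\}$. For $\lambda=2^{-j}$ put $t_\lambda=\log(60(j+1)^2/\eta)$. Then $t_\lambda\ge4$ and $\sum_{\Lambda}e^{-t_\lambda}\le\eta/36$.

**Approximation error.** We use the exact quantities
$$\mathcal A(\lambda)=\mathcal R(f^{2\lambda}),\qquad \mathcal B(\lambda)=G_\lambda(f_{\mathcal H}),$$
the second only when $f_{\mathcal H}$ exists.

**Sample error.** For $\delta>0$ let $D_\lambda(\delta)=\{f:G_\lambda(f)\le\delta\}$ and $\Delta=D_\lambda(\delta)-D_\lambda(\delta)$. From now on $\xi$ is a standard Gaussian vector independent of $\mathbf z$. Put
$$W=\mathbb E\sup_{h\in\Delta}\langle\xi,h\rangle_{\mathbf z},\qquad \sigma=\sup_{h\in\Delta}\|h\|_\rho,\qquad b=\sqrt{\delta/\lambda},$$
$$U_\lambda(\delta)=W+\sigma\sqrt{t_\lambda/n}+b\,t_\lambda/n .$$
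By (1), every $h\in\Delta$ has $\|h\|_\infty\le\|h\|\le2b$. In particular $W\le 2b/\sqrt n$ and $\sigma\le 2b$.

Convexity gives $D_\lambda(s\delta)-f^\lambda\subset s(D_\lambda(\delta)-f^\lambda)$ for $s\ge1$. Hence $U_\lambda(\delta)/\delta$ is continuous and decreases strictly from $\infty$ to $0$. Let $\delta_\lambda(k)$ be the unique solution of $kU_\lambda(\delta)=\delta$, so that
$$kU_\lambda(\delta)\le\delta\iff\delta\ge\delta_\lambda(k).$$
The sample error is $\mathcal S(\lambda)=\delta_\lambda(10^6)$.

To estimate it in examples, note that $\mathbb E\|(T+\nu)^{-1/2}n^{-1}\sum_i\xi_iK_{x_i}\|^2=\mathcal N(\nu)/n$. The Cauchy–Schwarz inequality therefore gives
$$W\le(\sigma+2b\sqrt\nu)\sqrt{\mathcal N(\nu)/n}\qquad\text{for all }\nu>0. \tag{2}$$

In [9] only the approximation error is unknown. Here $\mathcal S$ is unknown too, and we do not assume that it is monotone.

## 3. Adaptive Learning with a Convex Loss

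### 3.1. Measuring the sample error

For $c\ge0$ define
$$\Gamma^c_\lambda(\xi)=\sup_{f,f'\in\mathcal H}\big\{c\langle\xi,f-f'\rangle_{\mathbf z}-\hat G_\lambda(f)-\hat G_\lambda(f')\big\}.$$
This quantity is large when the training objective is flat in many directions. It is nonnegative and nondecreasing in $c$. Let $Q^c_\lambda(s)$ be its $(1-e^{-s})$-quantile over $\xi$, given the data. The threshold is
$$\tau_\lambda=\max\{Q_\lambda^{5000}(t_\lambda),\ \varphi_\lambda\},\qquad \varphi_\lambda=\frac{10^6t_\lambda^2}{\lambda n^2}. \tag{3}$$

### 3.2. The parameter choice and the results

We take the largest parameter whose solution nearly solves every less regularized problem:
$$\hat\lambda=\max\{\lambda\in\Lambda:\ \hat G_\mu(f^\lambda_{\mathbf z})\le\tau_\mu\ \text{ for all }\mu\in\Lambda,\ \mu<\lambda\},\qquad \hat f=f^{\hat\lambda}_{\mathbf z}. \tag{4}$$
Our main result, Theorem 2, needs nothing beyond Assumption 1. It says that with probability at least $1-\eta$
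$$\mathcal R(\hat f)\le2\min_{\lambda\in\Lambda}\{\mathcal A(\lambda)+\mathcal S(\lambda)\},\qquad \|\hat f-f_{\mathcal H}\|^2\le3\min_{\lambda\in\Lambda}\frac{\mathcal B(4\lambda)+\mathcal S(\lambda)}{\lambda},$$
the second inequality whenever $f_{\mathcal H}$ exists.

The same thresholds can tune an arbitrary algorithm for which a bound on the sample error is known. This is Theorem 1, the direct counterpart of [9, Theorem 3] for general losses.

Suppose now that $f_{\mathcal H}$ has smoothness $r>1/2$, that $\mathcal N(\nu)\lesssim\nu^{-p}$, and that $\mathcal R(f)\gtrsim\|f-f_{\mathcal H}\|_\rho^q$ near $f_{\mathcal H}$. Theorem 3 shows that, without knowledge of $r$, $p$ or $q$,
$$\mathcal R(\hat f)\lesssim n^{-\frac{qr}{2r(q-1)+p}},\qquad \|\hat f-f_{\mathcal H}\|\lesssim n^{-\frac{r-1/2}{2r(q-1)+p}}. \tag{5}$$
The penalty $\|\cdot\|^2$ covers $r\le1$. A penalty built from an independent set of inputs covers all $r$ at once.

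**Example 1 (Arbitrary distributions).** The bounds $W\le2b/\sqrt n$ and $\sigma\le2b$ give $\mathcal S(\lambda)\le Ct_\lambda/(\lambda n)$ when $t_\lambda\le n$. Also $\mathcal A(\lambda)\to0$ as $\lambda\to0$. With $N=\lceil\log_2n\rceil$ and $\eta=1/n$, we get $\mathcal R(\hat f)\to0$ in probability for every $\rho$, whether or not $f_{\mathcal H}$ exists.

**Example 2 (Support vector machines).** Take the hinge loss, with $\mathcal H$ dense in $L^1(\rho_X)$ and $\mathcal N(\nu)\le M\nu^{-p}$. As in [5], assume that $\rho(1|x)$, $\rho(-1|x)$ and $|2\rho(1|x)-1|$ are all at least $\gamma>0$. We show at the end of Section 4.3 that
$$\mathcal R(\hat f)\le\min_{\lambda\in\Lambda}\Big\{4\mathcal A(\lambda)+\frac C\lambda\Big(n^{-\frac1{1+p}}+\frac{t_\lambda}n\Big)^2\Big\}, \tag{6}$$
where $C$ depends on $M,p,\gamma$. The rule uses none of these three numbers.

**Example 3 (Quantile and logistic regression).** Take the pinball loss, and let the conditional quantile $f_{\mathcal H}$ belong to $\mathcal H$. Suppose that, for $0<u\le 1$, the conditional law of $y$ gives mass at least $cu^{q-1}$ to each of the two open intervals of length $u$ adjacent to $f_{\mathcal H}(x)$. Then the growth condition holds with exponent $q$; see [20]. For the logistic loss it holds with $q=2$ whenever $f_{\mathcal H}$ exists, because the second derivative of the loss is bounded below on bounded sets.

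**Example 4 (Least squares).** Let $f_{\mathcal H}$ minimize the square risk, with $|y-f_{\mathcal H}(x)|\le\beta/2$ for a known $\beta$. Use the Huber loss, which equals $(y-u)^2/(2\beta)$ for $|y-u|\le\beta$. On the ball $\|f-f_{\mathcal H}\|\le\beta/2$ the Huber and square risks coincide up to the factor $2\beta$, as do the empirical risks. Thus $q=2$, and (5) gives the classical rates of [8]. Once $\hat f$ is in the interior of that ball, it is exactly a regularized least squares estimator.

Theorem 1 also applies to the spectral algorithms considered in [9]. For $\lambda\asymp n^{-1/(2r+1)}$ and fixed $\eta$, its additional term $\mathcal S^\circ(\lambda)$ is $O(1/(\lambda n))$, by (2) with $\nu=\lambda$. So it returns the rate $n^{-2r/(2r+1)}$ of [9].

**Remark 1 (Computing the rule).** Let $V(\xi)=\min_f\{\mathcal E_{\mathbf z}(f)+\lambda\Omega(f)+\langle\xi,f\rangle_{\mathbf z}\}$. Then
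$$\Gamma_\lambda^c(\xi)=2V(0)-V(c\xi)-V(-c\xi),$$
so each evaluation costs two convex programs of the size of the training problem. For the square loss and $\Omega=\|\cdot\|^2$ this is $\frac{c^2}{2n}\xi^\top\mathbf K(\mathbf K+n\lambda)^{-1}\xi$, where $\mathbf K$ is the kernel matrix. Its mean is proportional to the empirical effective dimension, and (4) then has the form of the rule in [6].

The proofs remain valid if $Q_\lambda^{5000}(t)$ in (3), with $t=t_\lambda$, is replaced by any number in $[Q_\lambda^{5000}(t),Q_\lambda^{5000}(3t)]$. The maximum of $\lceil te^t\rceil$ independent draws of $\Gamma_\lambda^{5000}$ lies in this interval with probability at least $1-2e^{-t}$. All stated confidence levels leave room for this Monte Carlo version.

**Remark 2 (Scope).** The numerical constants are far too conservative for practical use, and we report no experiments. The square loss is covered only through Example 4, which needs bounded residuals. We do not claim that $\mathcal S$ is sharp for every individual distribution. Optimality is proved in the minimax sense, for the absolute loss.

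## 4. Mathematical Results

### 4.1. Results for the thresholds

In this subsection $\lambda\in\Lambda$ and a nonrandom penalty are fixed, and we drop the index $\lambda$. Suprema are measurable because $\mathcal H$ is separable.

We use symmetrization, contraction, Gaussian concentration and the following two results, all of which can be found in [7].

*Bousquet's inequality.* Let $Z$ be the supremum of the empirical means of a class of centred functions that are bounded by $B$ and have variance at most $\sigma^2$. With probability at least $1-e^{-t}$,
$$Z\le\mathbb EZ+\sqrt{2t(\sigma^2+2B\,\mathbb EZ)/n}+\frac{Bt}{3n}\le2\,\mathbb EZ+\sigma\sqrt{2t/n}+\frac{4Bt}{3n}.$$

*Self-bounding functions* [7, Theorem 6.12]. Let $F\ge0$ be a function of independent variables. Suppose there are functions $F_i$, not depending on the $i$-th variable, with $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le F$. Then each of the inequalities
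$$F\le2\,\mathbb EF+2t,\qquad \mathbb EF\le2F+2t \tag{7}$$
holds with probability at least $1-e^{-t}$.

**Lemma 1.** *Fix $\delta>0$ and write $U=U(\delta)$. Let $w(\xi)=\sup_{h\in\Delta}\langle\xi,h\rangle_{\mathbf z}$, and let $w_s$ be its $(1-e^{-s})$-quantile given $\mathbf z$. With probability at least $1-e^{-t}$,*
$$Z:=\sup_{f,f'\in D(\delta)}\{(\mathcal E-\mathcal E_{\mathbf z})(f)-(\mathcal E-\mathcal E_{\mathbf z})(f')\}\le6U.$$
*With probability at least $1-4e^{-t}$,*
$$U\le5w_t+8bt/n\qquad\text{and}\qquad w_{3t}\le13U. \tag{8}$$

*Proof.* Let $\epsilon$ be a vector of independent random signs. By Jensen's inequality, $\mathbb Ew(\epsilon)\le\sqrt{\pi/2}\,W$. Symmetrization and contraction give $\mathbb EZ\le2\,\mathbb Ew(\epsilon)\le\sqrt{2\pi}\,W$. The centred loss differences are bounded by $4b$ and have variance at most $\sigma^2$. Bousquet's inequality now gives the first claim.

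Put $\hat W=\mathbb E_\xi w(\xi)$ and $\hat\sigma=\sup_\Delta\|h\|_{\mathbf z}$. Both $n\hat W/(2b)$ and $n\hat\sigma^2/(4b^2)$ are self-bounding, with $F_i$ obtained by deleting the $i$-th summand inside the supremum. Indeed:

- $F_i\le F$, using Jensen's inequality in the first case;
- $F-F_i\le1$, because $|h|\le2b$ and $\mathbb E|\xi_i|\le1$;
- $\sum_iF_i\ge(n-1)F$, because a sum of suprema dominates the supremum of the sum.

Moreover, symmetrization and contraction for the square function on $[-2b,2b]$ give
$$\sigma^2\le\mathbb E\hat\sigma^2\le\sigma^2+8b\,\mathbb Ew(\epsilon)\le\sigma^2+11bW.$$
Hence, by (7), with probability at least $1-4e^{-t}$,
$$W\le2\hat W+4bt/n,\qquad \sigma^2\le2\hat\sigma^2+8b^2t/n, \tag{9}$$
$$\hat W\le2W+4bt/n,\qquad \hat\sigma^2\le2\sigma^2+22bW+8b^2t/n. \tag{10}$$

A standard normal variable exceeds $\sqrt t$ with probability greater than $e^{-t}$ when $t\ge4$. Applying this to each $\langle\xi,h\rangle_{\mathbf z}$ gives $\hat\sigma\sqrt{t/n}\le w_t$. The function $w$ is $\hat\sigma/\sqrt n$-Lipschitz, so its standard deviation is at most $\hat\sigma/\sqrt n$. Its mean and median therefore differ by at most this amount, and $\hat W\le w_t+\hat\sigma/\sqrt n\le\frac32w_t$. Inserting both estimates in (9) gives
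$$U\le(3+\sqrt2)w_t+(5+\sqrt8)bt/n,$$
which implies the first part of (8).

By (10), $\hat W\le4U$ and $\hat\sigma^2t/n\le11U^2$. Gaussian concentration then yields $w_{3t}\le\hat W+\hat\sigma\sqrt{6t/n}\le13U$. □

**Proposition 1.** *(i) For each nonrandom level $\delta\ge\delta(12)$, with probability at least $1-e^{-t}$,*
$$\{\hat G\le\delta/2\}\subset D(\delta)\subset\{\hat G\le3\delta/2\}. \tag{11}$$
*(ii) With probability at least $1-10e^{-t}$,*
$$\tfrac32\delta(48)\le\max\{Q^{2500}(t),\varphi\},\qquad \max\{Q^{10000}(3t),\varphi\}\le\tfrac12\mathcal S. \tag{12}$$

*Proof.* (i) By Lemma 1 we may assume $Z\le6U(\delta)\le\delta/2$. Suppose $G(f)>\delta$. Choose $s\in(0,1)$ such that $f'=f^\lambda+s(f-f^\lambda)$ has $G(f')=\delta$. Then
$$\hat G(f')-\hat G(f^\lambda)\ge\delta-Z\ge\delta/2.$$
By convexity, $\hat G(f)\ge\hat G(f)-\hat G(f^\lambda)\ge\delta/(2s)>\delta/2$. This proves the first inclusion. In particular $f^\lambda_{\mathbf z}\in D(\delta)$. For $f\in D(\delta)$ it follows that $\hat G(f)\le G(f)-G(f_{\mathbf z}^\lambda)+Z\le3\delta/2$.

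(ii) We use (8) and (11) at two levels.

First let $\delta=\delta(48)$, so that $U=\delta/48$. If $8bt/n\ge\delta/96$, then $\delta\le768^2t^2/(\lambda n^2)$ and so $\frac32\delta\le\varphi$. Otherwise (8) gives $w_t\ge\delta/480$. By (11) we have $\Gamma^{2500}\ge2500\,w-3\delta$, and hence
$$Q^{2500}(t)\ge(2500/480-3)\,\delta\ge\tfrac32\delta.$$

Now let $\delta=\mathcal S=10^6U$. From $\delta\ge10^6bt/n$ we get $\varphi\le10^{-6}\delta$. Consider any $\xi$ with $w(\xi)\le w_{3t}$, and put $L(f)=\pm10^4\langle\xi,f-f^\lambda_{\mathbf z}\rangle_{\mathbf z}$, with either sign. If $\hat G(f)\le\delta/2$, then (11) and (8) give $L(f)\le10^4w_{3t}\le\delta/4$.

If $\hat G(f)>\delta/2$, choose $f'=f_{\mathbf z}^\lambda+s(f-f_{\mathbf z}^\lambda)$ with $\hat G(f')=\delta/2$. Convexity gives $\delta/2\le s\hat G(f)$, so $L(f)=L(f')/s\le\delta/(4s)\le\hat G(f)$.

Thus $\sup(L-\hat G)\le\delta/4$ for both signs. The two suprema add up to $\Gamma^{10000}(\xi)$, and so $Q^{10000}(3t)\le\delta/2$. □

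### 4.2. Results for a known sample error

Here $(g_\lambda)_{\lambda\in\Lambda}$ is an arbitrary family of estimators with values in $\mathcal H$. Put
$$e_\lambda(f)=\mathcal R(f)+\lambda\|f-f_{\mathcal H}\|^2.$$
The next assumption merges the two error bounds of [9, Assumption 2]. It also allows the sample error to be estimated.

**Assumption 2.** *The minimizer $f_{\mathcal H}$ exists. There are nonrandom functions $\Sigma,\alpha\ge0$, with $\Sigma$ nonincreasing and $\alpha(\lambda)/\lambda$ nondecreasing, observable numbers $\hat\Sigma(\lambda)$ and a constant $\kappa\ge1$ such that, with probability at least $1-\eta$,*
$$e_\lambda(g_\lambda)\le\Sigma(\lambda)+\alpha(\lambda),\qquad \Sigma(\lambda)\le\hat\Sigma(\lambda)\le\kappa\Sigma(\lambda)\qquad\text{for all }\lambda\in\Lambda.$$

A second subscript $u\in\mathcal H$ marks objects built from the penalty $\|\cdot-u\|^2$. For $u=f_{\mathcal H}$ we use a superscript $\circ$ instead, so that $G^\circ_\lambda=e_\lambda$. Define
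$$\lambda_+=\max\{\lambda\in\Lambda:\ \hat G_{\mu,g_\mu}(g_\lambda)\le2\tau_{\mu,g_\mu}+18\hat\Sigma(\mu)\ \text{ for all }\mu\in\Lambda,\ \mu<\lambda\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-2\eta$, for all $\lambda\in\Lambda$,*
$$\mathcal R(g_{\lambda_+})+\lambda\|g_{\lambda_+}-f_{\mathcal H}\|^2\le92\kappa\,(\Sigma(\lambda)+\alpha(\lambda))+4\mathcal S^\circ(\lambda).$$

*Proof.* Put $E_\mu=\kappa(\Sigma(\mu)+\alpha(\mu))$. For every $\mu\in\Lambda$ apply Proposition 1 to the penalty $\|\cdot-f_{\mathcal H}\|^2$, using (i) at the levels $\delta^\circ_\mu(48)+2\Sigma(\mu)$ and $4\mathcal S^\circ(\mu)+92E_\mu$. These conclusions and Assumption 2 hold together with probability at least $1-2\eta$.

We first control a change of centre. For $u,u'\in\mathcal H$,
$$\hat G_{\mu,u'}\le2\hat G_{\mu,u}+2\mu\|u-u'\|^2. \tag{13}$$
To see this, let $v$ minimize $\hat G_{\mu,u}$ and put $L(f)=2\mu\langle u-u',f-v\rangle$. Then $\hat G_{\mu,u'}=\hat G_{\mu,u}+L-\min(\hat G_{\mu,u}+L)$. By (1), $|L|\le\hat G_{\mu,u}+\mu\|u-u'\|^2$, and (13) follows.

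Let $d_\mu=\mu\|g_\mu-f_{\mathcal H}\|^2$. Using (13) in both directions gives
$$2\Gamma_\mu^{\circ,2500}-4d_\mu\le\Gamma^{5000}_{\mu,g_\mu}\le\tfrac12\Gamma_\mu^{\circ,10000}+2d_\mu .$$
The middle term is nonnegative, so it is also at least half of the left side. By (12),
$$\tfrac32\delta_\mu^\circ(48)-2d_\mu\le\tau_{\mu,g_\mu}\le\tfrac12\mathcal S^\circ(\mu)+2d_\mu. \tag{14}$$

Suppose $\mu<\lambda$ and $\alpha(\lambda)\le\Sigma(\mu)$. Then both $d_\mu$ and $e_\mu(g_\lambda)$ are at most $2\Sigma(\mu)$. By (11) at the first level, (13) and (14),
$$\hat G_{\mu,g_\mu}(g_\lambda)\le3\delta^\circ_\mu(48)+6\Sigma(\mu)+2d_\mu\le2\tau_{\mu,g_\mu}+18\Sigma(\mu).$$
So such a pair passes the test in the definition of $\lambda_+$.

The conclusion is immediate for $\lambda=\lambda_+$. Two cases remain.

**Case 1: $\lambda<\lambda_+$.** By the definition of $\lambda_+$ and (14), $\hat G_{\lambda,g_\lambda}(g_{\lambda_+})\le\mathcal S^\circ(\lambda)+22E_\lambda$. Then (13) gives $\hat G^\circ_\lambda(g_{\lambda_+})\le2\mathcal S^\circ(\lambda)+46E_\lambda$. The claim follows from (11) at the second level.

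**Case 2: $\lambda>\lambda_+$.** The value $2\lambda_+\in\Lambda$ fails the test at some $\mu\le\lambda_+$. Hence $\Sigma(\lambda_+)\le\Sigma(\mu)<\alpha(2\lambda_+)$, and
$$e_\lambda(g_{\lambda_+})\le\frac\lambda{\lambda_+}e_{\lambda_+}(g_{\lambda_+})\le\frac{2\lambda}{\lambda_+}\alpha(2\lambda_+)\le4\alpha(\lambda).\qquad\square$$

### 4.3. Results for an unknown sample error

We return to Tikhonov regularization. The following lemma does the work that the triangle inequality does in the classical argument.

**Lemma 2.** *The function $\mathcal A$ is nondecreasing. For $f\in\mathcal H$ and $0<\mu\le\lambda$,*
$$\mathcal R(f)\le2G_\lambda(f)+\mathcal A(\lambda),\qquad G_\mu(f)\le2G_\lambda(f)+\mathcal A(\lambda). \tag{15}$$
*If $f_{\mathcal H}$ exists, then $\mathcal B(\lambda)/\lambda$ is nondecreasing, $\mathcal A(\lambda)\le\mathcal B(4\lambda)$, and*
$$G_\lambda(f)=\mathcal R(f)+\lambda(\Omega(f)-\Omega(f_{\mathcal H}))+\mathcal B(\lambda). \tag{16}$$

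*Proof.* Adding the optimality inequalities for $f^\mu$ and $f^\lambda$ gives $\Omega(f^\lambda)\le\Omega(f^\mu)$. Optimality of $f^\mu$ then gives $\mathcal R(f^\mu)\le\mathcal R(f^\lambda)$.

The function $\mathcal R-2G_\lambda+G_{2\lambda}$ is constant on $\mathcal H$. Its value at $f^{2\lambda}$ is at most $\mathcal A(\lambda)$. Since $G_{2\lambda}\ge0$, the first part of (15) follows.

Let $\theta=\mu/\lambda$. Since $\mathcal R\ge0$, we have $\min(\mathcal R+\mu\Omega)\ge\theta\min(\mathcal R+\lambda\Omega)$. Therefore $G_\mu\le(1-\theta)\mathcal R+\theta G_\lambda$, which gives the second part.

Identity (16) follows from the definitions. Minimizing it over $f$ shows that
$$\mathcal B(\lambda)=\max_f\{\lambda(\Omega(f_{\mathcal H})-\Omega(f))-\mathcal R(f)\},$$
with the maximum at $f^\lambda$. Hence $\mathcal B(\lambda)/\lambda$ is nondecreasing. Taking $f=f^{2\lambda}$ in the formula for $\mathcal B(4\lambda)$ gives $\mathcal B(4\lambda)\ge2\mathcal B(2\lambda)+\mathcal A(\lambda)\ge\mathcal A(\lambda)$. □

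**Theorem 2.** *Let Assumption 1 hold, let $\Omega$ be a penalty that does not depend on $\mathbf z$, and let $\hat f$ be given by (4). With probability at least $1-\eta$, for all $\lambda\in\Lambda$,*
$$\mathcal R(\hat f)\le2\mathcal A(\lambda)+2\mathcal S(\lambda). \tag{17}$$
*If $f_{\mathcal H}$ exists, then on the same event, for all $\lambda\in\Lambda$,*
$$G_\lambda(\hat f)\le\tfrac54\mathcal B(4\lambda)+\mathcal S(\lambda),\qquad \lambda\|\hat f-f_{\mathcal H}\|^2\le3\mathcal B(4\lambda)+2\mathcal S(\lambda). \tag{18}$$

*Proof.* For every $\lambda\in\Lambda$ apply Proposition 1, using (i) at the levels $\delta_\lambda(12)$, $\delta_\lambda(48)$ and $\mathcal S(\lambda)$. The total probability of failure is at most $13\eta/36$. On the remaining event,
$$G_\lambda(f_{\mathbf z}^\lambda)\le\delta_\lambda(12),\qquad \tfrac32\delta_\lambda(48)\le\tau_\lambda\le\tfrac12\mathcal S(\lambda). \tag{19}$$

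We first compare two parameters $\mu\le\lambda$ in $\Lambda$. Let $\delta=\max\{\delta_\mu(48),2\mathcal A(\lambda)\}$. By (15), $D_\lambda(\delta/4)\subset D_\mu(\delta)$. Since also $t_\lambda\le t_\mu$ and $\lambda\ge\mu$,
$$12U_\lambda(\delta/4)\le12U_\mu(\delta)\le\delta/4.$$
This means that $\delta_\lambda(12)\le\delta/4$. Together with (19) and the inclusion just used, it gives
$$\max\{4G_\lambda(f_{\mathbf z}^\lambda),\ G_\mu(f_{\mathbf z}^\lambda)\}\le\max\{\delta_\mu(48),\ 2\mathcal A(\lambda)\}. \tag{20}$$
Now fix $\lambda\in\Lambda$.

**Case 1: $\lambda\le\hat\lambda$.** By (4) and (19), $\hat G_\lambda(\hat f)\le\tau_\lambda\le\mathcal S(\lambda)/2$. Hence $G_\lambda(\hat f)\le\mathcal S(\lambda)$ by (11). This is the first part of (18), and (17) follows from (15).

**Case 2: $\lambda>\hat\lambda$.** The value $2\hat\lambda\in\Lambda$ fails the test at some $\mu\le\hat\lambda$, so
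$$\hat G_\mu(f_{\mathbf z}^{2\hat\lambda})>\tau_\mu\ge\tfrac32\delta_\mu(48).$$
By (11), $G_\mu(f_{\mathbf z}^{2\hat\lambda})>\delta_\mu(48)$. Then (20) for the pair $(\mu,2\hat\lambda)$ forces $\delta_\mu(48)<2\mathcal A(2\hat\lambda)$. Next, (20) for the pair $(\mu,\hat\lambda)$ gives
$$G_{\hat\lambda}(\hat f)\le\tfrac12\mathcal A(2\hat\lambda).$$
By (15), $\mathcal R(\hat f)\le2\mathcal A(2\hat\lambda)\le2\mathcal A(\lambda)$, which proves (17). By (16) and the rest of Lemma 2,
$$G_\lambda(\hat f)\le\frac\lambda{\hat\lambda}G_{\hat\lambda}(\hat f)+\mathcal B(\lambda)\le\frac\lambda{2\hat\lambda}\mathcal B(8\hat\lambda)+\mathcal B(\lambda)\le\frac54\mathcal B(4\lambda).$$

In both cases (1) gives $\lambda\|\hat f-f_{\mathcal H}\|^2\le2G_\lambda(\hat f)+2\mathcal B(\lambda)$. Since $\mathcal B(\lambda)\le\mathcal B(4\lambda)/4$, the second part of (18) follows. □

*Proof of (6).* Let $f^*$ be the Bayes classifier. The conditional hinge risk is piecewise linear, with slopes of modulus at least $\gamma$. Hence $\mathcal R(f)\ge\gamma\|f-f^*\|_{L^1}$.

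For $\delta\ge\mathcal A(\lambda)$, (15) gives $\mathcal R\le3\delta$ on $D_\lambda(\delta)$. Therefore $\sigma^2\le\sup_\Delta\|h\|_\infty\|h\|_{L^1}\le12b\delta/\gamma$. Use (2) with $\nu=\sqrt{\lambda\delta}$, so that $b=\delta/\nu$. This gives
$$U_\lambda(\delta)/\delta\le C\big((n\nu^{1+p})^{-1/2}+(t_\lambda/(n\nu))^{1/2}+t_\lambda/(n\nu)\big).$$
The right side is at most $10^{-6}$ once $\nu\ge C'(n^{-1/(1+p)}+t_\lambda/n)$. Thus $\mathcal S(\lambda)\le\mathcal A(\lambda)+C'^2(n^{-1/(1+p)}+t_\lambda/n)^2/\lambda$, and (17) gives (6). □

### 4.4. Results on rates

**Assumption 3.** *The minimizer $f_{\mathcal H}$ exists, and for some $r>1/2$, $0<p\le1$, $q\ge2$ and $M\ge1$:*

- *$f_{\mathcal H}=T^{r-1/2}v$ with $\|v\|\le M$;*
- *$\mathcal N(\nu)\le M\nu^{-p}$ for all $\nu>0$;*
- *$\|f-f_{\mathcal H}\|_\rho^q\le M\mathcal R(f)$ whenever $\|f-f_{\mathcal H}\|\le1$.*

By convexity, the last condition extends to the ball of any radius $R\ge1$, with constant $MR^{q-1}$. No matching upper bound on $\mathcal R$ is assumed. The source condition refers to $T$, as in [9], whereas [3, 18, 24] use the Hessian of the risk.

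Take $N=\lceil\log_2n\rceil$. To cover $r>1$, let $T'$ be the empirical covariance operator of $n$ further inputs drawn from $\rho_X$ independently of $\mathbf z$. They need no labels. If none are available, half of the sample can be set aside, which changes only constants.

For $0\le j<N$ let $P_j$ be the spectral projection of $T'$ on $(2^{-j-1},2^{-j}]$, and let $P_N$ be the one on $[0,2^{-N}]$. Define
$$\Omega(f)=\|f\|^2+\sum_{j=0}^N\|P_jf\|. \tag{21}$$
This penalty does not involve $r,p,q$ or $M$. The corresponding minimizers lie in the span of the kernel sections at the $2n$ inputs.

**Theorem 3.** *Let Assumptions 1 and 3 hold, let $1/n\le\eta<1$, and put $a_n=n^{-r/(2r(q-1)+p)}$. Suppose that either*

*(a) $\Omega=\|\cdot\|^2$ and $r\le1$, or*

*(b) $\Omega$ is given by (21).*

*There are $C$ and $n_0$, depending only on $r,p,q,M$, such that for $n\ge n_0$, with probability at least $1-\eta-1/n$,*
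$$\mathcal R(\hat f)\le Ca_n^q,\qquad\|\hat f-f_{\mathcal H}\|_\rho\le Ca_n,\qquad\|\hat f-f_{\mathcal H}\|\le Ca_n^{1-1/(2r)}.$$

*Proof.* Let $L\ge1$ be a constant to be fixed at the end, and put
$$s=r-\tfrac12,\qquad a=La_n,\qquad\nu=a^{1/r},\qquad\varepsilon=\nu^s=a/\sqrt\nu .$$
The constants $C$ below do not depend on $L$, but $n_0$ may. We take $n$ large enough that $a\le1$. Note that $\nu\ge n^{-1/(2r+p)}$.

**Step 1: an inequality for the penalty.** Let $k=2$ in case (a) and $k=1$ in case (b). We show that $\Omega(f_{\mathcal H})\le C$ and that, for all $h\in\mathcal H$,
$$\Omega(f_{\mathcal H})-\Omega(f_{\mathcal H}+h)\le C\varepsilon^k\big(1+\|h\|_\rho/a\big)-\tfrac12\|h\|^k. \tag{22}$$

In case (a), $\Omega(f_{\mathcal H})\le M^2$, and the left side of (22) is $-2\langle f_{\mathcal H},h\rangle-\|h\|^2$. Since $s\le1/2$,
$$|\langle f_{\mathcal H},h\rangle|\le M\nu^{s-1/2}\|(T+\nu)^{1/2}h\|\le M\varepsilon^2\|h\|_\rho/a+M\varepsilon\|h\|,$$
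and (22) follows from Young's inequality.

In case (b) we use Bernstein's inequality in Hilbert space [8, Proposition 2]. It implies that the average of $n$ i.i.d. vectors $\zeta$ with $\|\zeta\|\le B$ is within $C\log n\,(B/n+(\mathbb E\|\zeta\|^2/n)^{1/2})$ of its mean, with probability at least $1-1/(2n)$.

Let $\nu_0=n^{-1/(1+p)}\log^3n$. Apply the inequality, in the Hilbert–Schmidt norm, to $K_x\otimes K_x$ and to $(T+\nu_0)^{-1/2}K_x\otimes(T+\nu_0)^{-1/2}K_x$. For the latter, $B=1/\nu_0$ and $\mathbb E\|\zeta\|^2\le\mathcal N(\nu_0)/\nu_0$, so the deviation tends to zero. Thus, for large $n$, with probability at least $1-1/n$,
$$\|T-T'\|_{HS}\le\frac{C\log n}{\sqrt n},\qquad\tfrac12(T+\nu_0)\le T'+\nu_0\le\tfrac32(T+\nu_0). \tag{23}$$
From now on we condition on auxiliary inputs that satisfy (23). We claim that
$$\|P_jf_{\mathcal H}\|\le C(2^{-js}+\gamma_n),\qquad \gamma_n=\begin{cases}\nu_0^s,&s\le1/2,\\(\log n/\sqrt n)^{\min(s,1)},&s>1/2.\end{cases}$$
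There are three ranges of $s$; see [4] for the operator inequalities.

- For $s\le1/2$, operator monotonicity gives $T^{2s}\le2^{2s}(T'+\nu_0)^{2s}$.
- For $1/2<s\le1$, use $\|T^s-T'^s\|\le\|T-T'\|^s$.
- For $s>1$, use $\|T^s-T'^s\|_{HS}\le s\|T-T'\|_{HS}$.

Since $r>1/2$, the ratio $\nu_0/\nu$ tends to zero polynomially in $n$. So does $\gamma_n/\varepsilon$ in each range, because $\varepsilon\ge n^{-s/(2s+1+p)}$. In particular $(N+1)\gamma_n\le\varepsilon$ for large $n$, and $\Omega(f_{\mathcal H})\le C$.

Split the sum in (21) into $J_1$, over the indices with $2^{-j}>\nu$, and $J_2$, over the others. The index $N$ belongs to $J_2$. Summing geometric series and using (23),
$$J_2(f_{\mathcal H})\le C\varepsilon,\qquad J_1(h)\le C\nu^{-1/2}\|T'^{1/2}h\|\le C\varepsilon\|h\|_\rho/a+C\sqrt{\nu_0/\nu}\,\|h\|. \tag{24}$$
Let $J=J_1+J_2$. The triangle inequality and $J(h)\ge\|h\|$ give
$$J(f_{\mathcal H})-J(f_{\mathcal H}+h)\le J_1(h)+2J_2(f_{\mathcal H})-J_2(h)\le2J_1(h)+2J_2(f_{\mathcal H})-\|h\|.$$
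Also
$$\|f_{\mathcal H}\|^2-\|f_{\mathcal H}+h\|^2\le2|\langle f_{\mathcal H},h\rangle|\le2MJ_1(h)+2J_2(f_{\mathcal H})\|h\|.$$
Add the two inequalities and insert (24). The coefficient of $\|h\|$ is $-1+o(1)$, which proves (22).

**Step 2: near minimizers are close to $f_{\mathcal H}$.** We have $1/n\le a^q\le a^q\varepsilon^{-k}\le\nu\le1$. So there is $\lambda\in\Lambda$ with
$$\tfrac12a^q\varepsilon^{-k}\le\lambda\le a^q\varepsilon^{-k}.$$
Since $\|f^{4\lambda}\|^2\le\Omega(f^{4\lambda})\le\Omega(f_{\mathcal H})\le C$, the growth condition applies to $f^{4\lambda}$. With $u=\|f^{4\lambda}-f_{\mathcal H}\|_\rho/a$, (16) and (22) give
$$\mathcal B(4\lambda)\le Ca^q(1+u)-a^qu^q/C\le Ca^q. \tag{25}$$

Let $f$ satisfy $G_\lambda(f)\le Ca^q$. By Lemma 2 and (25), $\mathcal R(f)\le Ca^q$. By (16), $\Omega(f)-\Omega(f_{\mathcal H})\le C\varepsilon^k$. Hence $\|f\|\le C$, and the growth condition applies to $f$. Using first that condition and then (22), we obtain
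$$\mathcal R(f)\le Ca^q,\qquad\|f-f_{\mathcal H}\|_\rho\le Ca,\qquad\|f-f_{\mathcal H}\|\le C\varepsilon. \tag{26}$$

**Step 3: the sample error.** At the level $\delta=a^q$, (26) shows that $\|(T+\nu)^{1/2}h\|\le Ca$ for all $h\in\Delta$. Moreover $b\le2$. The argument that gave (2) yields $W\le Ca\sqrt{\mathcal N(\nu)/n}$, and so
$$\frac{U_\lambda(a^q)}{a^q}\le C\left(\frac{a^{1-q-p/(2r)}}{\sqrt n}+\sqrt{\frac{t_\lambda}{na^{2q-2}}}+\frac{t_\lambda}{na^q}\right).$$
The first term in the bracket equals $L^{1-q-p/(2r)}\le1/L$. The other two tend to zero, because $t_\lambda\le C\log n$ and $na^q\ge na^{2q-2}\ge a_n^{-p/r}$.

Choose $L$, and then $n_0$, so that the right side is at most $10^{-6}$. Then $\mathcal S(\lambda)\le a^q$. By (18) and (25), $G_\lambda(\hat f)\le Ca^q$, and (26) finishes the proof. □

## 5. Optimality of the Rates

The three rates of Theorem 3 cannot be improved in general, even if $r,p,q$ and $\rho_X$ are known.

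**Theorem 4.** *Let $\ell(y,u)=|y-u|$, $r>1/2$, $0<p<1$ and $q\ge2$. Fix $K$ and $\rho_X$ such that the eigenvalues of $T$ satisfy $\theta_j\asymp j^{-1/p}$. Assume that the $L^2(\rho_X)$-orthonormal eigenfunctions $\phi_j$ are uniformly bounded in $L^{2q-2}(\rho_X)$, which is automatic for $q=2$. If $M$ is large enough, there is $c>0$ with the following property. For every $n$ and every estimator $\tilde f\in\mathcal H$, each of the inequalities*
$$\mathcal R(\tilde f)\ge ca_n^q,\qquad\|\tilde f-f_{\mathcal H}\|_\rho\ge ca_n,\qquad\|\tilde f-f_{\mathcal H}\|\ge ca_n^{1-1/(2r)}$$
*holds with probability at least $1/2$ under some distribution that has marginal $\rho_X$ and satisfies Assumption 3.*

*Proof.* We use the standard hypercube argument. Let $m=\lceil24\,n^{p/(2r(q-1)+p)}\rceil$ and $a=c_0m^{-r/p}\asymp a_n$. For $\omega\in\{\pm1\}^m$ put
$$f_\omega=\frac a{\sqrt m}\sum_{j=1}^m\omega_j\phi_{m+j}.$$
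For small $c_0$ we have $\|T^{1/2-r}f_\omega\|^2\le a^2\theta_{2m}^{-2r}\le1$. In particular $\|f_\omega\|_\infty\le1$.

Let $\Psi(u)=2^{-q-1}\operatorname{sign}(u)|u|^{q-1}$. For $|u|\le1$, let $\pi_u$ be the law with density $\Psi'$ on $(-2,2)$ and atoms of mass $\frac14\pm\Psi(u)$ at $\pm2$. On $(-2,2)$ the derivative of $v\mapsto\int|y-v|\,d\pi_u(y)$ is $2(\Psi(v)-\Psi(u))$. Since $|\Psi(v)-\Psi(u)|\ge2^{1-2q}|v-u|^{q-1}$,
$$\int(|y-v|-|y-u|)\,d\pi_u(y)\ge\frac{4^{1-q}}q|v-u|^q\qquad\text{for }|v|\le2. \tag{27}$$
Let $y$ given $x$ have law $\pi_{f_\omega(x)}$. Then $f_{\mathcal H}=f_\omega$. By (27), Jensen's inequality and the eigenvalue decay, Assumption 3 holds with an $M$ that does not depend on $n$ or $\omega$.

Take $\omega$ uniformly at random. We have $\mathrm{KL}(\pi_u\|\pi_0)\le\chi^2(\pi_u\|\pi_0)=8\Psi(u)^2\le|u|^{2q-2}$. By the inequalities of Khintchine and Minkowski, the mutual information $I$ between $\omega$ and $\mathbf z$ satisfies
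$$I\le n\,\mathbb E_\omega\int|f_\omega|^{2q-2}d\rho_X\le Cna^{2q-2}\le Cc_0^{2q-2}m.$$
Choose $c_0$ so that $I\le m/32$. A Hamming ball of radius $m/4$ has uniform measure at most $e^{-m/8}$. By Fano's inequality, any estimate of $\omega$ has fewer than $m/4$ wrong signs with probability at most $(I+\log2)/(m/8)<1/2$.

Estimate $\omega_j$ by the sign of $\langle\tilde f,\phi_{m+j}\rangle_\rho$. Each wrong sign contributes at least $a^2/m$ to $\|\tilde f-f_\omega\|_\rho^2$, and at least $a^2/(m\theta_m)$ to $\|\tilde f-f_\omega\|^2$. Since $\theta_m\asymp a^{1/r}$, this proves the two bounds in norm.

For the risk, truncate $\tilde f$ to $[-2,2]$, which does not increase the loss. Apply the $L^2$ argument to the truncated function, and conclude by (27) and Jensen's inequality. □
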